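# A Short Proof and a Correction of the Risk Bound for the Adaptive DWO Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimation of a regression function at a point, from fixed-design observations with Gaussian noise of known variance. The derivative of the function has an unknown Lipschitz constant lying in a known range. Juditsky, Nazin, Roll and Ljung stated a mean-square error bound for an adaptive Direct Weight Optimization (DWO) estimator in this setting. We show that their bound is false in the stated generality, and prove corrected versions for grids of risk levels whose successive ratios are bounded away from 0 and 1. A single pathwise inequality gives the stated bound once each threshold is raised by an arbitrarily small fixed multiple of its standard deviation. For the unmodified estimator, the same inequality gives the bound with the logarithm in the remainder raised to the power 5/2. A covariance estimate lowers this power to 3/2, and an example with grid ratio 1/4 shows that no smaller power is valid for all designs.

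**Keywords:** Non-parametric regression, Adaptive estimation, Lepski's method, Mean-square error

## 1. INTRODUCTION

The value $f(x_0)$ of a regression function is often estimated from data $y_j=f(x_j)+e_j$ by a weighted sum $\sum_j w_jy_j$. In the DWO method the weights minimize an upper bound on the mean-square error (MSE) over a smoothness class; see (Sacks and Ylvisaker, 1978) and (Roll *et al.*, 2003). This bound involves the Lipschitz constant of $f'$. In (Juditsky *et al.*, 2004) the constant is selected from the data by the method of (Lepski, 1990). Theorem 1 of that paper, given with a sketch of proof, bounds the MSE of the resulting estimator.

That theorem cannot be proved exactly as stated, because its remainder term is too small by the square root of a logarithm. We give a counterexample, a short proof of the stated inequality for slightly larger thresholds, and the bound with the best power of the logarithm for the original thresholds. The asymptotic conclusion of (Juditsky *et al.*, 2004) at the usual non-parametric rates is unaffected, and follows from the short proof.

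The difficulty in such proofs is early stopping: the error of the selected estimate depends on the tests that selected it. In (Juditsky *et al.*, 2004) this is treated by separating bias from noise and applying a lemma on pairs of Gaussian variables, stated there without proof. The usual alternative is the Cauchy–Schwarz inequality for expectations. It takes the square root of the rejection probability and therefore calls for a larger leading constant in the thresholds; compare the calibration of (Spokoiny and Willrich, 2015) used in (Li and Werner, 2023). Related bounds for other selection rules are in (Laurent *et al.*, 2008) and (Spokoiny and Vial, 2009). A critical constant for a pairwise comparison rule in density estimation is identified in (Lacour and Massart, 2016).

The short proof below avoids the dependence. We append the normalized noise of the selected estimate to the list of normalized noises in the next round of tests. The largest member of this list both exceeds the threshold and controls the error, so only a one-dimensional Gaussian integral remains. The comparison with an oracle index is Lepski's, and the exchange argument that orders the biases is that of (Juditsky *et al.*, 2004). Control of a Lepski rule through a maximum of normalized noise terms is also a familiar idea; see (Goldenshluger and Nemirovski, 1997) and (Bauer and Pereverzev, 2005). No result of these papers is used in the proofs.

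## 2. PROBLEM STATEMENT

We observe

$$y_j=f(x_j)+e_j,\qquad j=1,\dots,n, \tag{1}$$

where the points $x_j\in[-1/2,1/2]$ are non-random, the $e_j$ are i.i.d. $N(0,\sigma^2)$, and $\sigma>0$ is known. The derivative $f'$ has an unknown Lipschitz constant $L^*$. Fix $x_0\in(-1/2,1/2)$ and write $\tilde x_j=x_j-x_0$. Let $W$ be the set, assumed non-empty, of vectors $w\in\mathbb R^n$ with

$$\sum_j w_j=1,\qquad \sum_j w_j\tilde x_j=0. \tag{2}$$

For $w\in W$, Taylor's formula gives

$$\Big|\sum_j w_jf(x_j)-f(x_0)\Big|\le L^*\rho(w),\qquad \rho(w)=\frac12\sum_j|w_j|\tilde x_j^2. \tag{3}$$

Define

$$U_n(w,L)=L^2\rho(w)^2+\sigma^2\|w\|^2,\qquad U_n^*(L)=\min_{w\in W}U_n(w,L), \tag{4}$$

where $\|\cdot\|$ is the Euclidean norm. The minimizer in (4) is the DWO weight vector for $L$. The function $U_n^*$ is non-decreasing, and $U_n^*(L^*)$ is the MSE bound available when $L^*$ is known.

## 3. ADAPTIVE DWO ESTIMATOR

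Take $L_{\max}=L_1>\dots>L_K\ge0$ with $K\ge2$. Put $U_k=U_n^*(L_k)$, $U_n^{\max}=U_1$ and $U_n^{\min}=U_K$. We assume that, for some $0<\beta\le\alpha<1$,

$$\beta\le U_k/U_{k-1}\le\alpha,\qquad k=2,\dots,K, \tag{5}$$

and that the prior range is correct:

$$L^*\le L_{\max},\qquad U_n^*(L^*)\ge U_n^{\min}. \tag{6}$$

Only the upper bound in (5) is displayed in (Juditsky *et al.*, 2004). A lower bound is implicit in their inequality (15), and it cannot be omitted; see the end of Appendix C. For a geometric grid one has $\beta=\alpha$.

Let $w^{(k)}$ be the DWO weight vector for $L_k$, and set

$$\hat f_n^{(k)}=\sum_j w_j^{(k)}y_j,\qquad b_k=L_k\rho(w^{(k)}),\qquad \sigma_{ik}=\sigma\|w^{(k)}-w^{(i)}\|.$$

For a fixed $\delta\ge0$, the thresholds are

$$s_{ik}=\lambda_i\sigma_{ik}+2b_i,\qquad \lambda_i=\mu_i+\delta,\qquad \mu_i=\sqrt{2\ln(U_i/U_n^{\min})}. \tag{7}$$

An index $i$ is *admissible* if $|\hat f_n^{(i)}-\hat f_n^{(k)}|\le s_{ik}$ for all $k<i$. In particular, 1 is admissible. Let $\hat i$ be the largest admissible index and put $\hat f_n=\hat f_n^{(\hat i)}$.

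The estimator of (Juditsky *et al.*, 2004) is the case $\delta=0$.

## 4. MAIN RESULTS

All results concern the inequality

$$E_f\big(\hat f_n-f(x_0)\big)^2\le C\left[U_n^*(L^*)\Big(\ln\frac{U_n^*(L^*)}{U_n^{\min}}+1\Big)+U_n^{\min}\Big(\ln\frac{U_n^{\max}}{U_n^*(L^*)}\Big)^{q}\right]. \tag{8}$$

Theorem 1 of (Juditsky *et al.*, 2004) asserts (8) for $\delta=0$, with $q=1$ and $C=C(\alpha)$.

**Theorem 1.** *Assume (1), (5) and (6). If $\delta>0$, then (8) holds with $q=1$ and $C=C(\alpha,\beta,\delta)$. If $\delta=0$, then (8) holds with $q=5/2$ and $C=C(\alpha,\beta)$.*

The short proof is in Appendix A. The next two theorems, proved in Appendices B and C, determine the best power for $\delta=0$.

**Theorem 2.** *Assume (1), (5) and (6), and let $\delta=0$. Then (8) holds with $q=3/2$ and $C=C(\alpha,\beta)$.*

**Theorem 3.** *Let $\delta=0$, $\sigma=1$ and $x_0=0$. There is an absolute constant $c>0$ with the following property. For every sufficiently large $K$ divisible by 4, there are $n=4^K$ distinct design points, a grid of $K$ levels with $U_k/U_{k-1}=1/4$, and a quadratic function $f$ with $L^*=L_K$, such that*

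$$E_f\big(\hat f_n-f(x_0)\big)^2\ge c\,U_n^{\min}K^{3/2}. \tag{9}$$

In this example the bracket in (8) equals $U_n^{\min}\big[1+((K-1)\ln4)^q\big]$. Hence, for $\delta=0$ and $\alpha=\beta=1/4$, no constant makes (8) valid with $q<3/2$. In particular, the original assertion fails.

The correction matters only when $U_n^*(L^*)$ is within a logarithmic factor of $U_n^{\min}$.

**Corollary 4.** *Assume (1), (5) and (6), with $\alpha,\beta,\delta$ fixed. The constants below depend only on these three parameters.*

*(a) For $\delta=0$, inequality (8) holds with $q=1$ whenever*

$$U_n^*(L^*)\ge U_n^{\min}\Big(\ln\frac{U_n^{\max}}{U_n^*(L^*)}\Big)^{3/2}.$$

*(b) Suppose that $\ln(U_n^{\max}/U_n^{\min})\le\ln n+O(1)$. If $\delta>0$, or if $U_n^*(L^*)\ge U_n^{\min}\sqrt{\ln n}$ for all large $n$, then*

$$\limsup_{n\to\infty}\frac{E_f\big(\hat f_n-f(x_0)\big)^2}{U_n^*(L^*)\ln n}\le C. \tag{10}$$

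Indeed, in (a) the remainder of Theorem 2 is at most $U_n^*(L^*)$. In (b) both logarithms in (8) are at most $\ln n+O(1)$, and one applies Theorem 1 for $\delta>0$ and Theorem 2 for $\delta=0$.

In the typical situation $U_n^{\max}$ is bounded, $U_n^{\min}$ is of order $1/n$, and $U_n^*(L^*)$ is of order $n^{-\nu}$ with $0<\nu<1$. The remainder in (8) is then negligible for every $q$. So in this situation Theorem 1 alone gives both (8) with $q=1$, for large $n$, and (10) for the unmodified estimator.

## 5. CONCLUSION

Under (5) and (6), a risk bound for the adaptive DWO estimator follows from the ordering of the biases, one pathwise inequality and one Gaussian integral. The original thresholds lie on a boundary. Any fixed $\delta>0$ gives the remainder stated in (Juditsky *et al.*, 2004), whereas $\delta=0$ gives the power $3/2$. The example attaining this power uses a very uneven design, and no lower bound is claimed for the equidistant one.

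## APPENDIX A

This appendix proves Theorem 1. Here and in Appendix B, $C$ denotes constants depending only on $\alpha,\beta,\delta$. Write

$$\Delta_k=\hat f_n^{(k)}-f(x_0),\qquad Z_k=\sum_j w_j^{(k)}e_j,\qquad v_k=\sigma\|w^{(k)}\|,\qquad \rho_k=\rho(w^{(k)}),$$

so that $U_k=b_k^2+v_k^2$. For $i\ge2$, introduce the standard Gaussian variables

$$\xi_{ik}=\frac{Z_k-Z_i}{\sigma_{ik}}\quad(k<i),\qquad \xi_{ii}=\frac{Z_{i-1}}{v_{i-1}}.$$

If $\sigma_{ik}=0$, take $\xi_{ik}=e_1/\sigma$. Let $m$ be the largest index with $L_m\ge L^*$.

**1) The biases.** Add the inequality $U_n(w^{(k)},L_k)\le U_n(w^{(i)},L_k)$ to the one with $i$ and $k$ exchanged. This gives $(L_k^2-L_i^2)(\rho_k^2-\rho_i^2)\le0$. Hence $\rho_k\le\rho_i$ for $k\le i$, and by (3),

$$|\Delta_k-Z_k|\le L^*\rho_k\le b_i,\qquad k\le i\le m. \tag{11}$$

In particular, $E\Delta_k^2\le U_k$ for $k\le m$.

**2) The pathwise inequality.** For every realization of the noise,

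$$\Delta_{\hat i}^2\le 2\Delta_m^2+16U_m(1+\lambda_m^2)+\sum_{i=2}^m\sum_{k=1}^{i}U_{i-1}(1+\xi_{ik}^2)\,\mathbf 1\{|\xi_{ik}|>\lambda_i\}. \tag{12}$$

If $\hat i\ge m$, admissibility gives $|\Delta_{\hat i}-\Delta_m|\le2\sqrt{U_m}\,(\lambda_m+1)$, and the first two terms suffice.

Otherwise $i=\hat i+1\le m$ is not admissible, so (11) forces $|\xi_{ik}|>\lambda_i$ for some $k<i$. Then $M=\max_{k\le i}|\xi_{ik}|$ exceeds $\lambda_i$, and

$$\Delta_{i-1}^2\le(b_{i-1}+v_{i-1}M)^2\le U_{i-1}(1+M^2).$$

The right-hand side is one of the terms of the double sum. This proves (12).

**3) Expectation.** Put $u=U_n^{\min}$, $U^*=U_n^*(L^*)$, $A=\ln(U^*/u)$ and $B=\ln(U_n^{\max}/U^*)$. We have $U_{m+1}\le U^*$ if $m<K$, and $U_m\le U^*$ by (6) if $m=K$. Thus (5) gives

$$U^*\le U_m\le U^*/\beta,\qquad m-1\le B/\ln(1/\alpha). \tag{13}$$

The first two terms in (12) therefore have expectation at most $CU^*(1+A)$. This settles the case $m=1$. Assume from now on that $m\ge2$, so that $m\le CB$.

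For a standard Gaussian $\xi$ with density $\varphi$, integration by parts gives

$$E\,\xi^2\mathbf 1\{|\xi|>\lambda\}=P(|\xi|>\lambda)+2\lambda\varphi(\lambda), \tag{14}$$

and $P(|\xi|>\lambda)\le e^{-\lambda^2/2}$. Since $U_{i-1}e^{-\mu_i^2/2}\le u/\beta$, the double sum in (12) has expectation at most

$$\frac{mu}{\beta}\sum_{i=2}^m(2+\delta+\mu_i)e^{-\delta\mu_i}. \tag{15}$$

Let $\delta>0$. As $\mu_i^2\ge2(K-i)\ln(1/\alpha)$, the $i$th summand is at most $C(1+K-i)^{-2}$. So (15) is at most $CuB$, which gives (8) with $q=1$.

Let $\delta=0$. Each summand is at most $2+\mu_1\le C\sqrt{A+B}$, so (15) is at most $Cu(A+B)^{5/2}$. Finally, $ue^A=U^*$ implies

$$u(A+B)^q\le C(U^*+uB^q),\qquad 1\le q\le5/2, \tag{16}$$

which gives (8) with $q=5/2$. $\square$

## APPENDIX B

This appendix proves Theorem 2. We keep the notation of Appendix A, now with $\lambda_i=\mu_i$. The event $\{\hat i\ge m\}$ contributes at most $CU^*(1+A)$ to the MSE, as before. So we may assume $m\ge2$ and consider only $\{\hat i<m\}$.

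**1) Two consequences of optimality.** For $k\le j$,

$$v_j\le v_k,\qquad |EZ_jZ_k|\le v_j^2+2b_j^2. \tag{17}$$

The first bound follows from $U_j\le U_n(w^{(k)},L_j)$ and $\rho_k\le\rho_j$.

For the second, let $d=w^{(k)}-w^{(j)}$. For all real $t$ we have $w^{(j)}+td\in W$ and $\rho(w^{(j)}+td)\le(1+2|t|)\rho_j$. Hence

$$0\le U_n(w^{(j)}+td,L_j)-U_j\le4|t|b_j^2+2t\,(EZ_jZ_k-v_j^2)+O(t^2).$$

Letting $t\to0$ from both sides gives $|EZ_jZ_k-v_j^2|\le2b_j^2$.

**2) Summability of the covariances.** For $k<i$, put $c_{ik}=|EZ_{i-1}\xi_{ik}|$. By (17), $c_{ik}\le v_{i-1}\le v_k$. Since $v_k\le\sigma_{ik}+v_i$, (17) also gives

$$c_{ik}v_k\le|EZ_{i-1}(Z_k-Z_i)|+v_{i-1}v_i\le|EZ_{i-1}Z_k|+2v_{i-1}^2\le3U_{i-1}.$$

Fix $k$ and set $t_i=v_k^2/(3U_{i-1})$. The two bounds say that $c_{ik}^2/U_{i-1}\le3\min(t_i,1/t_i)$. As $t_{i+1}\ge t_i/\alpha$, summing two geometric series yields

$$\sum_{i>k}\frac{c_{ik}^2}{U_{i-1}}\le\frac{6}{1-\alpha}. \tag{18}$$

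**3) Early stopping.** Let $k<i\le m$. By joint Gaussianity, $\Delta_{i-1}$ is the sum of $\pm c_{ik}\xi_{ik}$ and a variable independent of $\xi_{ik}$. Using (14) and $P(|\xi|>\lambda)\le\min(1,1/\lambda)e^{-\lambda^2/2}$, we get

$$
\begin{aligned}
E\,\Delta_{i-1}^2\mathbf 1\{|\xi_{ik}|>\mu_i\}
&=P(|\xi_{ik}|>\mu_i)\,E\Delta_{i-1}^2+2\mu_i\varphi(\mu_i)c_{ik}^2\\
&\le\frac u\beta\Big[\min(1,1/\mu_i)+\mu_1\frac{c_{ik}^2}{U_{i-1}}\Big],
\end{aligned}
$$

where the minimum is 1 if $\mu_i=0$.

By step 2 of Appendix A, $\hat i=i-1$ implies $|\xi_{ik}|>\mu_i$ for some $k<i$. Also, $\mu_i^2\ge2(m-i)\ln(1/\alpha)$ gives $\sum_{i\le m}\min(1,1/\mu_i)\le C\sqrt m$. Summing first over $i$, with the help of (18), and then over $k<m$, we obtain

$$E\,\Delta_{\hat i}^2\mathbf 1\{\hat i<m\}\le Cum(\sqrt m+\mu_1)\le Cu(A+B)^{3/2}.$$

Inequality (16) completes the proof. $\square$

## APPENDIX C

This appendix proves Theorem 3. We choose a design for which the DWO estimates are close to nested sample means, and then count disjoint ways of stopping early. Let $K=4p$ and $n=4^K$.

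**1) The design.** For $0<\varepsilon<1/2$, put

$$x_{2r-1}=-x_{2r}=\varepsilon^{\,n/2+1-r}\quad(1\le r\le n/2),\qquad U_k=(1+\varepsilon)4^{-k}\quad(1\le k\le K).$$

The function $U_n^*(L)$ is concave in $L^2$, hence continuous for $L>0$. It tends to $1/n<U_K$ as $L\to0$. It tends to infinity as $L\to\infty$, because $\rho\ge x_1^2/2$ on $W$. So there are $L_1>\dots>L_K>0$ with $U_n^*(L_k)=U_k$.

Take $f(x)=L_Kx^2/2$. Then $L^*=L_K$ and $f(0)=0$. The numbers $\lambda_i=\sqrt{2(K-i)\ln4}$ do not depend on $\varepsilon$.

**2) The limit $\varepsilon\to0$ with $K$ fixed.** Fix $k$ and let $N=4^k$. Let $a\in W$ have its first $N$ entries equal to $1/N$ and the others zero. From

$$U_k\le U_n(a,L_k)\le1/N+(L_kx_N^2/2)^2$$

we get $L_kx_N^2/2\ge\sqrt{\varepsilon/N}$. Since $x_j^2\ge x_N^2/\varepsilon^2$ for $j>N$,

$$\sqrt{2/N}\ge b_k\ge\varepsilon^{-2}\sqrt{\varepsilon/N}\,\sum_{j>N}|w_j^{(k)}|.$$

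Thus the last sum tends to zero, and $a^Tw^{(k)}\to1/N$ by (2). Consequently

$$b_k^2+\|w^{(k)}-a\|^2=U_k-2a^Tw^{(k)}+1/N\to0.$$

Use the same noise vector for all $\varepsilon$, and define $\eta_k=2^{-k}\sum_{j\le4^k}e_j$. These variables are standard Gaussian, with $E\eta_k\eta_l=2^{-|k-l|}$. For every realization of the noise we have $\hat f_n^{(k)}\to2^{-k}\eta_k$ and, for $k<i$,

$$\frac{s_{ik}}{\sigma_{ik}}\to\lambda_i,\qquad \frac{\hat f_n^{(k)}-\hat f_n^{(i)}}{\sigma_{ik}}\to\zeta_{ik}:=\frac{\eta_k-2^{k-i}\eta_i}{\sqrt{1-4^{k-i}}}. \tag{19}$$

**3) Disjoint events.** Consider the $p^2$ pairs $(i,k)$ with $2p\le i<3p$ and $1\le k\le p$. All estimates below are uniform over these pairs and hold for sufficiently large $p$.

Let $J_i$ be the middle third of $[\lambda_{i+1},\lambda_i]$. Its points are of order $\sqrt p$. Its length is of order $1/\sqrt p$, since $\lambda_i^2-\lambda_{i+1}^2=2\ln4$. With $r_l=\eta_l-2^{-|l-k|}\eta_k$, define

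$$G_{ik}=\Big\{\eta_k\in J_i,\quad r_i\ge1,\quad \max_{l\le K}|r_l|\le p^{1/4}\Big\}.$$

The centered Gaussian vector $(r_l)$ is independent of $\eta_k$. Its entries have variance at most 1, and $r_i$ has variance at least $1-4^{-p}$. So $P(r_i\ge1)>0.15$, while $P(\max_l|r_l|>p^{1/4})\le Ke^{-\sqrt p/2}<0.05$. Hence, for an absolute constant $c_0>0$,

$$P(G_{ik})\ge0.1\,|J_i|\,\varphi(\lambda_i)\ge c_0\,p^{-1/2}\,4^{i-K}. \tag{20}$$

On $G_{ik}$ we have $\eta_i\ge1$ and

$$|\eta_l|\le\eta_k/2+p^{1/4}\le0.55\,\eta_k,\qquad l\ne k. \tag{21}$$

So $k$ is the unique maximizer of $|\eta_l|$, and $i$ is determined by $\eta_k\in J_i$. The events $G_{ik}$ are therefore disjoint.

**4) The selected index.** Suppose that $G_{ik}$ occurs. For $j\ge i$ we have $j-k\ge p$, so $\zeta_{jk}=\eta_k+O(2^{-p}\sqrt p)$. This error is smaller than $|J_i|$, whence

$$\lambda_{i+1}<\zeta_{jk}<\lambda_i,\qquad j\ge i.$$

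For $l<i$ with $l\ne k$, (21) gives

$$|\zeta_{il}|\le\frac{2}{\sqrt3}\cdot\frac32\cdot0.55\,\eta_k<\eta_k<\lambda_i.$$

These inequalities are strict. By (19), for all sufficiently small $\varepsilon$, the index $i$ is admissible and every $j>i$ fails its comparison with $k$. Hence $\hat f_n\to2^{-i}\eta_i\ge2^{-i}$ on $G_{ik}$.

Fatou's lemma and (20) now give

$$\liminf_{\varepsilon\to0}E_f\big(\hat f_n-f(0)\big)^2\ge\sum_{i,k}4^{-i}P(G_{ik})\ge c_0\,p^{3/2}\,4^{-K}.$$

Since $p=K/4$ and $U_n^{\min}\le2\cdot4^{-K}$, any sufficiently small $\varepsilon$ gives (9). $\square$

The same design shows that the lower bound in (5) is needed. Keep only the two levels $U_1$ and $U_K$, with $\delta=0$. The single threshold is $2b_K$, which tends to zero, so $\hat f_n\to\eta_1/2$ almost surely. The lower limit of the MSE is then at least $1/4$, whereas the bracket in (8) is $O(4^{-K}K^q)$.
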